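# The Law of Robustness for Classes of Bounded VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks are much larger than they need to be to fit their training data. The law of robustness offers an explanation: fitting $n$ noisy points in dimension $d$ with Lipschitz constant $L$ takes about $nd/L^2$ parameters. However, the general form of this law, due to Bubeck and Sellke, assumes a bound on the weights. It also concerns the Lipschitz constant of a model rather than the robustness of its decisions.

In this paper, we prove the law with the VC dimension in place of the parameter count, with no assumption on weights or architecture. On Gaussian or spherical data, a class of VC dimension $V$ can fit $n$ balanced labels robustly at radius $r\ge C/\sqrt d$ only if $V\log(2nV)=\Omega(ndr^2)$. This is optimal up to logarithmic factors. The Lipschitz form of the law holds with the pseudo-dimension. Both results follow from a dimension-free Gaussian concentration inequality that is uniform over a VC class. The same inequality shows that every total class extending the halfspaces of a fixed margin in $\mathbb R^d$ has VC dimension $\Omega(d/\log d)$. This answers a question of Alon, Hanneke, Holzman and Moran.

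## 1 Introduction

Deep networks fit their training sets with ease, yet small changes to an input can flip their predictions [SZS+14]. Experiments indicate that resisting such changes takes much larger models than fitting alone does [MMS+18]. We use the following notion of robustness.

**Definition 1.1 (Robust fitting).** Let $X\subseteq\mathbb R^d$. A classifier $h:X\to\{\pm1\}$ fits $(x,y)$ *robustly at radius $r$* if $h(x')=y$ for all $x'\in X$ with $|x'-x|<r$.

If $f$ is $L$-Lipschitz and $f(x)=y$, then the sign of $f$ fits $(x,y)$ robustly at radius $1/L$. Bubeck, Li and Nagaraj [BLN21] conjectured that a two-layer network with $k$ neurons needs $L=\Omega(\sqrt{n/k})$ to fit $n$ random points. Bubeck and Sellke [BS21] proved $L=\widetilde\Omega(\sqrt{nd/p})$ for every smoothly parametrized model with $p$ parameters of polynomial size.

However, their proof is a union bound over a grid of parameters, and they show that the weight bound cannot simply be dropped. Shmalo [Shm26] removes it for two-layer piecewise linear networks, using their special structure. The natural replacement for the parameter count in general is the VC dimension, which ignores the size of the weights. Gao et al. [GCL+19] proved a VC lower bound of $\Omega(nd)$ for classes that robustly fit *all* well-separated datasets. As [BS21] note, this is a restricted version of the endpoint $L=O(1)$ of the law.

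For random data there is a basic obstacle. The VC dimension controls a class on finite samples, while robustness concerns whole balls, and the neighborhoods of the sets in a VC class need not form a VC class [MHS19]. Even for a dataset of two antipodal points, one meets a question left open by Alon, Hanneke, Holzman and Moran [AHHM21].

**Definition 1.2 (Disambiguation of halfspaces with margin).** Let $\theta\in(0,1)$. A class $\mathcal H$ of functions $S^{d-1}\to\{\pm1\}$ *disambiguates the halfspaces of margin $\theta$* if the following holds. For every unit vector $w$ and every finite set of points $x$ with $|\langle w,x\rangle|\ge\theta$, some $h\in\mathcal H$ equals $\operatorname{sign}\langle w,x\rangle$ on that set.

They asked whether such a class can have VC dimension bounded in terms of the margin alone.

### 1.1 Main Result

We prove the whole tradeoff for the VC dimension, and we answer this question in the negative.

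**Theorem 1.3 (Main result, informal version of Theorem 6.1).** Draw $n$ points from $N(0,I_d/d)$ or uniformly from $S^{d-1}$. With high probability:

- If a class of VC dimension $V$ fits a balanced labeling robustly at radius $r\ge C/\sqrt d$, then $V\log(2nV)\ge c\,ndr^2$.
- If a function from a class of pseudo-dimension $V$ fits the data $\epsilon$ below the noise level, then its Lipschitz constant is at least $c\,\epsilon\sqrt{nd/(V\log(2nV))}$.

Moreover, every class that disambiguates the halfspaces of margin $\theta$ has VC dimension at least $c(1-\theta)d/\log d$.

All three statements come from Theorem 5.4. For a standard Gaussian vector $x$ in any dimension, and a family $\mathcal A$ of VC dimension $V$ whose sets have measure at least $1/2$, it gives
$$\mathbb E\sup_{A\in\mathcal A}\operatorname{dist}(x,A)\le C\sqrt{V\log(2V)}.$$

To prove this, we run a Brownian bridge from the origin to $x$. We weight its position by a high power of the local density of the set farthest from $x$. The power suppresses positions where that density is small. At the other positions, the VC bound leaves few possible gradients of the density, so the drift toward $x$ cannot lower the weight quickly.

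Our results have two limitations. We do not know whether the logarithms are needed. Also, we cover the sphere and all Lipschitz images of a Gaussian, but not every isoperimetric distribution allowed in [BS21].

**Roadmap.** Section 2 discusses earlier work, and Section 3 collects notation and tools. Section 4 studies Gaussian smoothings of the sets in a VC class. Section 5 proves the uniform concentration inequality. Section 6 states and proves the main result.

## 2 Related Work

We review the closest results and credit the techniques that we use.

**Laws of robustness.** The law of [BS21] has been studied for wider families of distributions in [WHZ23, Pet26]. For arbitrary weights, [BLN21] prove special cases of their conjecture, and [Shm26] proves it up to one logarithm for piecewise linear activations. Our theorem applies to every class of finite pseudo-dimension. For the networks of [Shm26], it loses one more logarithm than that paper does. Compared with [GCL+19], we need only one random dataset to be fitted, and we obtain the dependence on the radius.

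**Concentration and adversarial examples.** Concentration of measure forces a fixed, balanced classifier to be fragile at most test points [GMF+18, FFF18, MDM19]. This says nothing about the training points, on which the classifier depends. We extend the conclusion to the training points, with about $V\log(2nV)/(dr^2)$ exceptions.

**Disambiguation.** For disambiguations of halfspaces with margin, topological arguments give lower bounds on the sign-rank [HHM23] and the Littlestone dimension [BHH+25]. Both parameters are at least the VC dimension, so neither result bounds it from below. We know of no earlier VC lower bound that grows with $d$. The question is related in [CMW25] to a topological parameter, the spherical dimension, about which we make no claim.

**Gaussian techniques.** Interpolating along a path whose velocity is independent of its position is the method of Maurey and Pisier [Pis86]. Differentiating a moment whose exponent varies with time is standard in the theory of hypercontractivity [Gro75], and Lemma 5.3 is a uniform analogue of Borell's reverse inequality [Bor82]. We pay for a data-dependent choice with relative entropy, as in [RZ16]. We also use the Wills functional [McM91, Vit96], whose relation to covering numbers is developed in [Mou23].

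## 3 Preliminary

We first fix notation. Section 3.1 lists the probability tools, Section 3.2 defines our classes of sets, and Section 3.3 defines the data distributions.

**Notations.** We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\gamma_N$ for the standard Gaussian measure on $\mathbb R^N$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between lines. All sets and functions are Borel, except that no measurability is assumed in Definition 1.2. A supremum of distances over an empty family is $0$.

The VC dimension of a family of sets is the largest size of a finite set on which the family induces all subsets. We identify a classifier with its positive set. The pseudo-dimension of a real-valued class is the VC dimension of its subgraphs $\{(x,a):f(x)\ge a\}$.

For a finite set $U\subset\mathbb R^N$, let $M(U,r)$ be the largest size of a subset with pairwise distances greater than $r$. The *Wills functional* of $U$ is
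$$\mathcal W(U):=\mathbb E_{g\sim\gamma_N}\exp\Big(\max_{a\in U}\big(\langle a,g\rangle-|a|^2/2\big)\Big).$$

### 3.1 Probability Tools

The first three facts can be found in [BLM13].

**Fact 3.1 (Gaussian concentration).** Let $g\sim\gamma_N$, let $\varphi$ be $1$-Lipschitz, and let $s\ge0$. Then $\operatorname{Var}\varphi(g)\le1$ and $\Pr[\varphi(g)\ge\mathbb E\varphi(g)+s]\le e^{-s^2/2}$. Also, $\Pr[|g|^2\le aN]\le(ae^{1-a})^{N/2}$ for $a\in(0,1)$.

**Fact 3.2 (Entropy inequality).** Let $Q$ have density $q$ with respect to $P$, and let $\mathrm{KL}(Q\|P):=\mathbb E_Q\log q$. Every $Q$-integrable $\Phi$ satisfies $\mathbb E_Q\Phi\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^{\Phi}$.

**Fact 3.3 (Dudley's bound).** If a finite set $U$ lies within distance $1$ of one of its points, then
$$\mathbb E\max_{a\in U}\langle a,g\rangle\le C\int_0^1\sqrt{\log M(U,r)}\,dr.$$

**Fact 3.4 ([McM91, Vit96]).** Every finite nonempty $U$ satisfies $\mathcal W(U)\le\exp(\mathbb E\max_{a\in U}\langle a,g\rangle)$.

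### 3.2 Definition of Set Classes

We use the VC dimension only through a packing bound.

**Definition 3.5 ($(K,V)$-class).** Let $K\ge3$ and $V\ge1$. A family of sets is a *$(K,V)$-class* if, for every probability measure $\nu$ and every $\epsilon\in(0,1]$, each subfamily with pairwise $\nu(A\triangle A')>\epsilon$ has at most $(K/\epsilon)^V$ members.

**Fact 3.6 (Haussler [Hau95]).** In a family of VC dimension at most $V$, such a subfamily has at most $e(V+1)(2e/\epsilon)^V$ members. In particular, the family is a $(30,V)$-class.

### 3.3 Definition of Data Distributions

We generate all data from Gaussian vectors.

**Definition 3.7 (Generic distribution).** Let $d\ge3$. A distribution $\mu$ on $X\subseteq\mathbb R^d$ is *generic* if it is the law of $T(g)$ for $g\sim\gamma_m$, in one of two cases:

- **(G)** The map $T:\mathbb R^m\to X$ is $d^{-1/2}$-Lipschitz.
- **(S)** We have $m=d$, $X=S^{d-1}$ and $T(g)=g/|g|$, with $T(0)$ arbitrary.

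Case (G) includes $N(0,I_d/d)$. Set $\lambda(g):=d^{-1/2}$ in case (G) and $\lambda(g):=2/|g|$ in case (S). The triangle inequality and the identity $\mathbb E_{g\sim\gamma_d}|g|^{-2}=1/(d-2)$ give, for all $g\ne0$ and all $g'$,
$$|T(g)-T(g')|\le\lambda(g)\,|g-g'|,\qquad\mathbb E\lambda(g)^2\le12/d.\tag{1}$$

## 4 Properties of Smoothed Sets

Throughout this section, $\mathcal A$ is a finite nonempty $(K,V)$-class in $\mathbb R^N$ whose members have positive Gaussian measure. Section 4.1 defines the smoothed sets, and Section 4.2 controls all their gradients at once.

### 4.1 Definitions of Functions

We attach three functions to each set.

**Definition 4.1.** For $A\in\mathcal A$, $t\in[0,1)$ and $z\in\mathbb R^N$, let $\sigma:=\sqrt{1-t}$ and $g\sim\gamma_N$. We define
$$u_A(t,z):=\Pr[z+\sigma g\in A],\qquad\ell_A:=\log(1/u_A),\qquad v_A:=\mathbb E[g\mid z+\sigma g\in A].$$

**Lemma 4.2.** Let $A,A'\in\mathcal A$ and $t_0<1$. Then we have:

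- **Part 1.** $\partial_tu_A+\frac12\Delta u_A=0$ and $\nabla u_A=u_Av_A/\sigma$. Each partial derivative of $u_A$ is bounded on $[0,t_0]\times\mathbb R^N$.
- **Part 2.** $|v_A|^2\le2\ell_A$. For $t\le t_0$, we also have $\ell_A\le C'(1+|z|^2)$, where $C'$ depends on $A,N,t_0$.
- **Part 3.** Let $\nu=N(z,\sigma^2I_N)$. If $u_A,u_{A'}\ge e^{-j}$, then $|v_A-v_{A'}|\le2e^{2j}\sqrt{\nu(A\triangle A')}$.

*Proof.* **Proof of Part 1.** Differentiate the Gaussian density under the integral. Its derivatives are bounded in $L^1$ when $\sigma^2\ge1-t_0$.

**Proof of Part 2.** We have
$$e^{|v_A|^2}\le\mathbb E[e^{\langle v_A,g\rangle}\mid z+\sigma g\in A]\le e^{|v_A|^2/2}/u_A,$$
where the first step is Jensen's inequality and the second step bounds the indicator of $A$ by $1$. This proves the first claim.

For the second claim, choose $R$ such that $A$ has positive volume inside the ball of radius $R$ about the origin. On that ball, the density of $\nu$ is at least $(2\pi)^{-N/2}\exp(-(|z|+R)^2/(2-2t_0))$.

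**Proof of Part 3.** Let $\kappa:=\nu(A\triangle A')$ and $p_A:=u_Av_A=\mathbb E[g\mathbf 1_A(z+\sigma g)]$. Pairing with a unit vector and applying Cauchy–Schwarz gives $|p_A-p_{A'}|\le\sqrt\kappa$ and $|p_{A'}|\le1$. Also, $|u_A-u_{A'}|\le\kappa\le\sqrt\kappa$. Hence
$$|v_A-v_{A'}|\le\frac{|p_A-p_{A'}|}{u_A}+\frac{|p_{A'}|\,|u_A-u_{A'}|}{u_Au_{A'}}\le2e^{2j}\sqrt\kappa.\qquad\blacksquare$$

### 4.2 A Uniform Bound at High Degree

We first bound the Wills functional by packing numbers.

**Lemma 4.3.** There is an absolute constant $C_0\ge1$ with the following property. Let $R\ge3$, and let $U$ be a finite nonempty set with $M(U,r)\le(R/r^2)^V$ for all $r\in(0,1]$. Then $\mathcal W(U)\le R^{C_0V}$.

*Proof.* A maximal subset with pairwise distances greater than $1$ splits $U$ into at most $R^V$ parts $U_i$. Each part lies within distance $1$ of one of its points. We have
$$\mathcal W(U)\le\sum_i\mathcal W(U_i)\le R^V\exp\Big(C\int_0^1\sqrt{V\log(R/r^2)}\,dr\Big)\le R^V\exp\big(C\sqrt{V(\log R+2)}\big),$$
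where the first step bounds a maximum by a sum, the second step uses Facts 3.3 and 3.4, and the third step is Jensen's inequality. The claim follows since $V\ge1$ and $\log R\ge1$. $\blacksquare$

Sets of small density can have many more gradients than sets of large density. The next lemma shows that a power of the density, of degree proportional to $V$, compensates for this.

**Lemma 4.4.** Suppose that the following conditions hold:

- Let $t\in[0,1)$, $z\in\mathbb R^N$ and $b\ge10C_0V$.
- Let $\Phi(z,w):=\max_{A\in\mathcal A}\big(-b\langle v_A,w\rangle-\frac{b^2}2|v_A|^2-\frac b2\ell_A\big)$, with $v_A,\ell_A$ evaluated at $(t,z)$.

Then, for an absolute constant $C_1$, we have
$$\log\mathbb E_{w\sim\gamma_N}e^{\Phi(z,w)}\le C_1V\log(Kb).$$

*Proof.* For $j\ge1$, let $U_j:=\{-bv_A:j-1\le\ell_A<j\}$. By Part 3 of Lemma 4.2, two points of $U_j$ at distance greater than $r$ come from sets with $\nu(A\triangle A')>r^2/(4b^2e^{4j})$. So Definition 3.5 gives
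$$M(U_j,r)\le(4Kb^2e^{4j}/r^2)^V\qquad\text{for }r\in(0,1].$$
Summing over the nonempty $U_j$, we have
$$\begin{aligned}
\mathbb E_we^{\Phi(z,w)}&\le\sum_je^{-b(j-1)/2}\,\mathcal W(U_j)\\
&\le(4e^4Kb^2)^{C_0V}\sum_{j\ge1}e^{-(j-1)(b/2-4C_0V)}\\
&\le2\,(4e^4Kb^2)^{C_0V},
\end{aligned}$$
where the first step splits the maximum according to $j$, the second step uses Lemma 4.3, and the third step uses $b/2-4C_0V\ge1$. $\blacksquare$

## 5 Uniform Concentration

Section 5.1 defines a potential, Section 5.2 computes its derivative, and Section 5.3 bounds its growth. Section 5.4 turns this into a bound on distances.

### 5.1 Definition of the Potential

The potential measures how much weight a Brownian bridge to $x$ collects near the farthest set.

**Definition 5.1.** Let $\mathcal A$ be a finite nonempty $(K,V)$-class in $\mathbb R^N$ with $\gamma_N(A)\ge1/2$ for all $A\in\mathcal A$. Let $A(x)$ be the member farthest from $x$, with ties broken in a fixed order.

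Let $P$ be the law of two independent vectors $x,\xi\sim\gamma_N$. For $t\in[0,1)$ and $\sigma=\sqrt{1-t}$, set
$$z:=tx+\sqrt t\,\sigma\xi,\qquad w:=\sigma x-\sqrt t\,\xi,\qquad\beta:=\beta_0/\sigma,\qquad\beta_0:=11C_0V.$$
Write $u,\ell,v$ for the functions of Definition 4.1, taken for the set $A(x)$ at $(t,z)$. We define
$$Z_t(x):=\mathbb E_\xi[u^\beta],\qquad\Lambda(t):=-\mathbb E_x\log Z_t(x).$$
Let $Q_t$ be the probability measure with density $u^\beta/Z_t(x)$ with respect to $P$.

Under $P$, the vector $w$ is standard Gaussian. It is uncorrelated with $z$, and hence independent of $z$. Under $Q_t$, the law of $x$ is still $\gamma_N$. Since $Z_t\le1$, we have $\Lambda\ge0$.

### 5.2 The Derivative of the Potential

We express both the potential and its derivative through $Q_t$.

**Lemma 5.2.** In the setting of Definition 5.1, we have:

- **Part 1.** $\Lambda$ is finite and continuous on $[0,1)$ and differentiable on $(0,1)$, with
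$$\sigma^2\Lambda'(t)=\mathbb E_{Q_t}\Big[\frac\beta2\ell-\beta\langle v,w\rangle-\frac{\beta(\beta-1)}2|v|^2\Big].$$
- **Part 2.** $\Lambda(t)=\mathrm{KL}(Q_t\|P)+\beta\,\mathbb E_{Q_t}\ell$.

*Proof.* **Proof of Part 1.** Fix $x$, and hence the set $A(x)$. Let $F(t,z):=u^\beta$. Since $\beta\ge2$, the functions $\partial_tF$, $\nabla F$ and $\nabla^2F$ are bounded for $t\le t_0<1$. For $t>0$, direct differentiation and Gaussian integration by parts give
$$\frac{dz}{dt}=\frac w\sigma+\frac{\xi}{2\sqrt t\,\sigma},\qquad\mathbb E_\xi\langle\nabla F,\xi\rangle=\sqrt t\,\sigma\,\mathbb E_\xi\Delta F.$$
Therefore
$$\begin{aligned}
\sigma^2\,\partial_tZ_t(x)&=\mathbb E_\xi\big[\sigma^2(\partial_tF+\tfrac12\Delta F)+\sigma\langle\nabla F,w\rangle\big]\\
&=\mathbb E_\xi\Big[u^\beta\Big(-\frac\beta2\ell+\frac{\beta(\beta-1)}2|v|^2+\beta\langle v,w\rangle\Big)\Big],
\end{aligned}\tag{2}$$
where the first step is the chain rule with the two identities above, and the second step uses Part 1 of Lemma 4.2 and $\sigma^2\,d\beta/dt=\beta/2$.

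Dividing (2) by $-Z_t(x)$ and averaging over $x$ gives the stated formula, once we justify differentiating under $\mathbb E_x$. Let $t\le t_0$, and let $C'$ denote constants that may depend on $t_0,N,V,\mathcal A$. By Jensen's inequality and Part 2 of Lemma 4.2,
$$0\le\log(1/Z_t(x))\le\beta\,\mathbb E_\xi\ell\le C'(1+|x|^2).$$
Given $x$, the density of $\xi$ under $Q_t$ is at most $1/Z_t(x)$ with respect to $\gamma_N$. So Jensen's inequality also gives
$$\mathbb E_{Q_t}[|\xi|^2\mid x]\le4\log\mathbb E_{Q_t}[e^{|\xi|^2/4}\mid x]\le4\log\big(2^{N/2}/Z_t(x)\big).$$
By Part 2 of Lemma 4.2, the factor multiplying $u^\beta$ in (2) has absolute value at most $C'(1+|x|^2+|\xi|^2)$. Hence $|\partial_t\log Z_t(x)|\le C'(1+|x|^2)$ on $(0,t_0]$. Also, $Z_t(x)$ is continuous at $t=0$. Dominated convergence now gives all the claims.

**Proof of Part 2.** The logarithm of the density of $Q_t$ is $-\beta\ell-\log Z_t(x)$. Take its expectation under $Q_t$, where $x$ has law $\gamma_N$. $\blacksquare$

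### 5.3 The Growth of the Potential

We combine Lemmas 4.4 and 5.2 into a differential inequality.

**Lemma 5.3.** In the setting of Definition 5.1, for all $t\in[0,1)$ we have
$$(1-t)\Lambda(t)\le CV\log(KV).$$

*Proof.* Let $b:=\beta-1$. Then $b\ge10C_0V$ and $b\ge1/\sigma$, so $\beta/b\le1+\sigma$. Let $\Phi$ be as in Lemma 4.4. It grows at most quadratically in $(x,\xi)$, so it is $Q_t$-integrable. For $t\in(0,1)$, we have
$$\begin{aligned}
\sigma^2\Lambda'(t)&=\beta\,\mathbb E_{Q_t}\ell+\frac\beta b\,\mathbb E_{Q_t}\Big[-b\langle v,w\rangle-\frac{b^2}2|v|^2-\frac b2\ell\Big]\\
&\le\beta\,\mathbb E_{Q_t}\ell+\frac\beta b\,\mathbb E_{Q_t}\Phi(z,w)\\
&\le\beta\,\mathbb E_{Q_t}\ell+\frac\beta b\big(\mathrm{KL}(Q_t\|P)+C_1V\log(K\beta)\big)\\
&\le(1+\sigma)\Lambda(t)+2C_1V\log(K\beta).
\end{aligned}$$
The first step rearranges Part 1 of Lemma 5.2. The second step replaces $A(x)$ by the maximum over $\mathcal A$. The third step uses Fact 3.2 and Lemma 4.4, which applies because $w$ is independent of $z$ under $P$. The last step uses Part 2 of Lemma 5.2 and $\ell\ge0$.

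Let $G(t):=\sigma^2\Lambda(t)$. Then
$$G'=\sigma^2\Lambda'-\Lambda\le G/\sigma+2C_1V\log(K\beta_0/\sigma).$$
Since $d\sigma/dt=-1/(2\sigma)$, this gives
$$(e^{2\sigma}G)'\le2e^2C_1V\log(K\beta_0/\sigma).$$
At $t=0$ we have $z=0$ and $u=\gamma_N(A(x))\ge1/2$, so $G(0)\le\beta_0\log2$. Integrating and using $\int_0^1\log(1/\sigma)\,dt=1/2$, we get
$$G(t)\le e^2\beta_0\log2+2e^2C_1V\big(\log(K\beta_0)+1/2\big)\le CV\log(KV).\qquad\blacksquare$$

### 5.4 The Distance to the Farthest Set

We now let $t$ tend to $1$.

**Theorem 5.4 (Uniform concentration).** Suppose that the following conditions hold:

- Let $\mathcal A$ be a $(K,V)$-class in $\mathbb R^N$, not necessarily finite.
- Let $\gamma_N(A)\ge1/2$ for all $A\in\mathcal A$.
- Let $D(x):=\sup_{A\in\mathcal A}\operatorname{dist}(x,A)$.

Then $D$ is finite and $1$-Lipschitz, and
$$\mathbb E_{x\sim\gamma_N}D(x)\le C\sqrt{V\log(KV)}.$$

*Proof.* Every $A$ meets a fixed ball of measure greater than $1/2$. So $D$ is finite, and it is a supremum of $1$-Lipschitz functions. Some countable subfamily has the same supremum at all rational points, and hence everywhere. By monotone convergence, we may assume that $\mathcal A$ is finite and nonempty.

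Use Definition 5.1, and let $\rho:=\sqrt{1-t^2}$, so that $\rho^2=t\sigma^2+\sigma^2$. With $g\sim\gamma_N$, we have
$$Z_t(x)\le\mathbb E_\xi u=\Pr[tx+\rho g\in A(x)]\le\Pr\big[\rho|g|\ge\operatorname{dist}(tx,A(x))\big],$$
where the first step uses $u^\beta\le u$ and the second step adds two independent Gaussians. By Fact 3.1 and $\mathbb E|g|\le\sqrt N$, it follows that
$$\operatorname{dist}(tx,A(x))\le\rho\sqrt N+\rho\sqrt{2\log(1/Z_t(x))}.$$
Also, $D(x)\le(1-t)|x|+\operatorname{dist}(tx,A(x))$. Taking expectations, and using Jensen's inequality and $\rho^2\le2(1-t)$, we get
$$\mathbb ED\le(1-t+\rho)\sqrt N+2\sqrt{(1-t)\Lambda(t)}.$$
Apply Lemma 5.3 and let $t\to1$. $\blacksquare$

## 6 The Law of Robustness

Section 6.1 states the main result. Sections 6.2, 6.3 and 6.4 prove its three parts. Section 6.5 discusses tightness and examples.

### 6.1 Main Result

For a classifier $h$, let $n_+(h,r)$ be the number of $i\in[n]$ such that $h$ fits $(x_i,+1)$ robustly at radius $r$. Define $n_-(h,r)$ in the same way.

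**Theorem 6.1 (Main result, formal version of Theorem 1.3).** Suppose that the following conditions hold:

- Let $x_1,\dots,x_n$ be independent samples from a generic distribution $\mu$ on $X$ (Definition 3.7).
- Let $V\ge1$, $\delta\in(0,1/2)$ and $\Gamma:=V\log(2nV)$.

Then we have:

- **Part 1.** Let $\mathcal H$ be a class of classifiers with VC dimension at most $V$. With probability at least $1-\delta$, for all $h\in\mathcal H$ and all $r>0$,
$$\min\{n_+(h,r),n_-(h,r)\}\le3n\,e^{-cdr^2}+C\,\frac{\Gamma+\log(1/\delta)}{dr^2}.$$
- **Part 2.** Let $\mathcal F$ be a real-valued class with pseudo-dimension at most $V$. Let the pairs $(x_i,y_i)$ be i.i.d. with $y_i\in[-1,1]$, and let $\eta:=\mathbb E\operatorname{Var}(y\mid x)$. Let $\epsilon\in(0,1)$ and $n\ge C\epsilon^{-2}\log(1/\delta)$. With probability at least $1-\delta$, for all $f\in\mathcal F$,
$$\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2\le\eta-\epsilon\quad\Longrightarrow\quad\operatorname{Lip}_X(f)\ge c\,\epsilon\sqrt{nd/\Gamma}.$$
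- **Part 3.** If a class of VC dimension at most $V$ disambiguates the halfspaces of margin $\theta$ on $S^{d-1}$, then $V\log(2V)\ge c(1-\theta)d$. In particular, $V\ge c(1-\theta)d/\log d$.

Part 1 does not mention the labels, so they may depend on the points in any way. Suppose that each label occurs at least $n/4$ times, and that some $h\in\mathcal H$ fits all the points robustly at radius $r$. Taking $\delta=e^{-n}$ gives $\Gamma\ge c\,ndr^2$ once $dr^2$ exceeds a large constant. This is the first item of Theorem 1.3.

In Sections 6.2 and 6.3, we write $x_i=T(g_i)$ with independent $g_i\sim\gamma_m$.

### 6.2 Robust Classification

We apply Theorem 5.4 to every subset of the sample.

*Proof of Part 1.* Let $\mathcal A$ consist of the sets $h^{-1}(-1)$, for $h\in\mathcal H$, that have $\mu$-measure at least $1/2$. For $S\subseteq[n]$ of size $k\ge1$ and $A\in\mathcal A$, define
$$B_{A,S}:=\big\{(g'_i)_{i\in S}:T(g'_i)\in A\text{ for at least }k/2\text{ indices }i\in S\big\}.$$
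This set has Gaussian measure at least $1/2$.

Let $\nu$ be a probability measure on $(\mathbb R^m)^S$. Let $\bar\nu$ be the law of $T(g'_I)$, where $g'\sim\nu$ and $I$ is uniform in $S$. A union bound gives
$$\nu(B_{A,S}\triangle B_{A',S})\le k\,\bar\nu(A\triangle A').$$
By Fact 3.6, the sets $B_{A,S}$ with $S$ fixed form a $(30k,V)$-class.

Define
$$D_S:=\sup_{A\in\mathcal A}\operatorname{dist}\big((g_i)_{i\in S},B_{A,S}\big),\qquad\tau_k:=C\sqrt\Gamma+\sqrt{2k\log(en/k)+2\log(4n/\delta)}.$$
There are at most $(en/k)^k$ subsets of size $k$. So Theorem 5.4, Fact 3.1 and a union bound give
$$\Pr[\exists S:D_S>\tau_{|S|}]\le\delta/4.\tag{3}$$

Next, let $R_S:=\sup_{A\in\mathcal A}\min_{i\in S}\operatorname{dist}(x_i,A)$. We claim that for each $S$, conditionally on $x_1,\dots,x_n$, with probability at least $1/2$,
$$D_S^2\ge k\,d\,R_S^2/400.\tag{4}$$

Call $i$ *good* if $\lambda(g_i)\le10/\sqrt d$. In case (G), every index is good. In case (S), the norms $|g_i|$ are independent of the points $x_i$. By Fact 3.1 with $a=1/25$, each index fails to be good with probability at most $1/8$. By Markov's inequality, with probability at least $1/2$, all but at most $k/4$ indices of $S$ are good.

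On that event, every $g'\in B_{A,S}$ has at least $k/4$ good indices with $T(g'_i)\in A$. By (1), each of them satisfies $|g_i-g'_i|\ge\frac{\sqrt d}{10}\operatorname{dist}(x_i,A)$. This proves (4).

If some $S$ has $|S|\,d\,R_S^2>400\tau_{|S|}^2$, apply (4) to the first such $S$. The event in (3) then has conditional probability at least $1/2$. Hence, with probability at least $1-\delta/2$,
$$|S|\,d\,R_S^2\le400\,\tau_{|S|}^2\qquad\text{for all nonempty }S.$$

Assume this holds. Take $h$ with $h^{-1}(-1)\in\mathcal A$ and $k:=n_+(h,r)\ge1$. The set $S$ of these $k$ indices has $R_S\ge r$, so
$$k\,dr^2\le C(\Gamma+\log(1/\delta))+1600\,k\log(en/k).$$
If $1600\log(en/k)\ge dr^2/2$, then $k\le en\,e^{-dr^2/3200}$. Otherwise $k\le2C(\Gamma+\log(1/\delta))/(dr^2)$.

The same argument bounds $n_-(h,r)$ when $h^{-1}(+1)$ has measure at least $1/2$, with another failure probability of $\delta/2$. Every $h$ falls into one of the two cases. $\blacksquare$

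### 6.3 Fitting Below the Noise Level

We first bound the Rademacher complexity of the Lipschitz members of a class.

**Lemma 6.2.** Suppose that the following conditions hold:

- Let $\mathcal F$ have pseudo-dimension at most $V$.
- Let $\mathcal F_L$ consist of the $L$-Lipschitz members of $\mathcal F$, clipped to $[-1,1]$, and let it be nonempty.
- Let $s_1,\dots,s_n$ be independent uniform signs, independent of the sample.

Then we have
$$\mathbb E\sup_{f\in\mathcal F_L}\frac1n\sum_{i=1}^ns_if(x_i)\le\frac3{\sqrt n}+CL\sqrt{\frac\Gamma{nd}}.$$

*Proof.* Fix the signs. For $f\in\mathcal F_L$, let $\bar f:=\lfloor nf\rfloor/n$ and
$$B_f:=\Big\{g'\in(\mathbb R^m)^n:\sum_is_i\bar f(T(g'_i))\le\Big|\sum_is_i\Big|+\sqrt n\Big\}.$$
For Gaussian $g'$, the sum on the left has mean at most $|\sum_is_i|$ and variance at most $n$. By the one-sided Chebyshev inequality, $B_f$ has measure at least $1/2$.

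Let $\nu$ be a probability measure on $(\mathbb R^m)^n$. Let $\bar\nu$ be the law of $(T(g'_I),J/n)$, where $g'\sim\nu$, and $I\in[n]$ and $J\in\{-n+1,\dots,n\}$ are uniform and independent. If $g'\in B_f\triangle B_{f'}$, then at least one of the $2n^2$ pairs $(I,J)$ gives a point in exactly one of the subgraphs of $f$ and $f'$. Clipping does not change a subgraph at these heights. By Fact 3.6 applied to $\bar\nu$, the sets $B_f$ form a $(60n^2,V)$-class.

Let $D:=\sup_f\operatorname{dist}(g,B_f)$, where $g=(g_1,\dots,g_n)$. Theorem 5.4 and Fact 3.1 give $\mathbb ED^2\le C\Gamma$. For every $g'\in B_f$, we have
$$\begin{aligned}
\sum_is_if(x_i)&\le\sum_is_i\bar f(T(g'_i))+1+L\sum_i\lambda(g_i)|g_i-g'_i|\\
&\le\Big|\sum_is_i\Big|+\sqrt n+1+L\Big(\sum_i\lambda(g_i)^2\Big)^{1/2}|g-g'|,
\end{aligned}$$
where the first step uses $|f-\bar f|\le1/n$ and (1), and the second step uses the definition of $B_f$ and Cauchy–Schwarz.

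Taking the infimum over $g'$ and then the supremum over $f$ replaces $|g-g'|$ by $D$. By Cauchy–Schwarz and (1), the last term then has expectation at most $CL\sqrt{n\Gamma/d}$. Finally, $\mathbb E|\sum_is_i|\le\sqrt n$. $\blacksquare$

*Proof of Part 2.* Let $L:=c\,\epsilon\sqrt{nd/\Gamma}$. We may assume that $\mathcal F_L$ is nonempty. It is separable under pointwise convergence, so the supremum below is measurable.

On $[-1,1]$, the squared loss is $4$-Lipschitz and takes values in $[0,4]$. Symmetrization, the contraction principle and the bounded differences inequality [BLM13], together with Lemma 6.2, show that with probability at least $1-\delta$,
$$\sup_{f\in\mathcal F_L}\Big(\mathbb E(f(x)-y)^2-\frac1n\sum_i(f(x_i)-y_i)^2\Big)\le\frac{24}{\sqrt n}+CL\sqrt{\frac\Gamma{nd}}+4\sqrt{\frac{\log(1/\delta)}n}.$$
For small enough $c$, the assumption on $n$ makes the right side less than $\epsilon$. Every function has population loss at least $\eta$, and clipping does not increase the empirical loss. Hence no $L$-Lipschitz member of $\mathcal F$ has empirical loss at most $\eta-\epsilon$. $\blacksquare$

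### 6.4 Halfspaces With Margin

Here the dataset consists of a random point and its antipode.

*Proof of Part 3.* Let $\mathcal H$ be the class, and let $r:=\sqrt{2(1-\theta)}$. Unit vectors satisfy $\langle w,x\rangle\ge\theta$ exactly when $|w-x|\le r$.

Choose a Borel map $\pi:S^{d-1}\to S^{d-1}$ with finite range and $|\pi(x)-x|\le r/2$. Let $T$ be as in case (S). The functions $h\circ\pi\circ T$, for $h\in\mathcal H$, are Borel on $\mathbb R^d$ and have VC dimension at most $V$.

Let $\mathcal A_+$ and $\mathcal A_-$ consist of their positive and negative sets, respectively, that have Gaussian measure at least $1/2$. Let $D_+$ and $D_-$ be the corresponding functions from Theorem 5.4.

Fix $g\ne0$. Apply Definition 1.2 to $w=T(g)$ and to the points in the range of $\pi$ with margin at least $\theta$, and let $h$ be the resulting classifier. If $|g'-g|\le r|g|/4$, then (1) gives $|\pi(T(g'))-w|\le r$, so $h(\pi(T(g')))=+1$. In the same way, the value is $-1$ if $|g'+g|\le r|g|/4$.

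One of the two level sets of $h\circ\pi\circ T$ has measure at least $1/2$. Therefore
$$D_-(g)+D_+(-g)\ge r|g|/4.$$
Take expectations over $g\sim\gamma_d$. Fact 3.1 gives $\mathbb E|g|\ge\sqrt{d-1}$. By Fact 3.6 and Theorem 5.4,
$$r\sqrt{d-1}\le C\sqrt{V\log(2V)}.$$
This is the first claim. The second follows by considering the cases $V\le d$ and $V>d$. $\blacksquare$

### 6.5 Tightness and Examples

Part 3 is tight up to the logarithm for every fixed $\theta$, since homogeneous halfspaces have VC dimension $d$. For Part 1, we adapt the projection construction of [BS21].

**Lemma 6.3.** Let $\mu=N(0,I_d/d)$ and $C\sqrt{\log(2n)/d}\le r\le1/2$. There is a class of VC dimension $O(ndr^2\log(2n))$ that, with probability at least $1-1/n$, fits every labeling of $x_1,\dots,x_n$ robustly at radius $r$.

*Proof.* Let $\Pi$ project onto the first $k:=\lceil4dr^2\rceil$ coordinates. Consider the classifiers that equal $+1$ exactly when $\Pi x$ lies in a union of at most $n$ open balls. Their VC dimension is $O(nk\log(2n))$ by the bound for $n$-fold unions [BEHW89].

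By Fact 3.1 with $a=1/2$, each pair $i\ne j$ satisfies $|\Pi x_i-\Pi x_j|^2\ge k/d\ge4r^2$, except with probability at most $n^{-3}$. When all pairs do, the open balls of radius $r$ about the points $\Pi x_i$ are disjoint. Take the union of those with label $+1$. $\blacksquare$

Finally, Theorem 6.1 applies to the following models with $p$ real parameters of arbitrary size.

- Networks of depth $q$ with a fixed piecewise linear activation have $V=O(pq\log p)$ [BHLM19].
- Networks of depth $q$ with a fixed piecewise polynomial activation have $V=O(pq\log p+pq^2)$ [BMM98].
- Models whose output at each input is a rational function of degree at most $\Delta$ in the parameters have $V=O(p\log(2\Delta))$ [GJ95].

For bounded depth or polynomial degree, fitting below the noise level therefore forces $\operatorname{Lip}(f)=\widetilde\Omega(\epsilon\sqrt{nd/p})$. Fitting balanced labels robustly at radius $r\ge C/\sqrt d$ forces $p=\widetilde\Omega(ndr^2)$.
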